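# A Fundamental Lemma with Optimal Data Length for Discrete-Time Analytic Nonlinear Systems Started at Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct data-driven designs for nonlinear systems commonly assume that a dictionary of $N$ functions contains the dynamics, and that one trajectory gives the dictionary data matrix full rank. For linear systems, Willems' fundamental lemma guarantees the rank condition. We prove a counterpart for every real-analytic discrete-time system started at an equilibrium and every analytic dictionary containing the state and the input. Let $r\le N$ be the rank attained by all trajectories from the equilibrium together. For almost every input sequence, however small, *any $r$ exact samples of a single trajectory* attain it. No controllability, stability or input-affine structure is needed, and fewer samples cannot suffice. One more exact sample decides, with probability one, whether the dictionary contains the dynamics on the reachable set. For analytic models with $n$ states and $p$ nonlinear parameters, the same fitting test needs exactly $(n+1)(p+1)$ samples in the worst case. We also prove a deterministic version for linearly independent dictionaries that tolerates small noise and small initial offsets. One small input, whose length exceeds $N$ by an amount independent of the dictionary, serves all plants with linearization in a given compact set of controllable pairs and with a given quadratic bound on the remainder. Its conditioning has the optimal order in the input amplitude.

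## 1 Introduction

A safety certificate computed from data depends on the experiment that produced the data. On a safety-critical plant, that experiment should be short, respect the constraints, and require no resets. Single-trajectory methods are attractive for these reasons.

Samari and Lavaei [1] develop such a method for $x^+=Af(x,u)$, where $A$ is unknown and the dictionary $f$ may be nonlinear in both arguments. They assume that $f$ contains the true terms and that the matrix of sampled dictionary values has full row rank. Similar assumptions underlie nonlinearity cancellation [2] and implicit methods for polynomial systems [3]. Rank can be checked after the experiment, but a failed check does not reveal whether the input, the duration or the plant is at fault. The difficulty is that the samples cannot be placed freely: $T$ points of $\mathbb R^{n+m}$ on one trajectory have only $mT$ degrees of freedom, and they are linked by the unknown dynamics.

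**State-of-the-art.** For controllable linear systems, a persistently exciting input guarantees the rank condition [4]. Only such inputs do so for all plants at once [5], and the shortest plant-dependent experiment is known [6]. For nonlinear plants, De Persis and Tesi [7] scale down an exciting input to obtain the rank condition for the linearization. Alsalti, Lopez and Müller [8] treat Hammerstein, flat and locally reachable systems, in general through several experiments. Musavi et al. [9] give finite-sample bounds for analytic dictionaries along one trajectory, assuming stability and random disturbances that excite the state.

Boullé et al. [10] prove a zero–one law for analytic identification: either almost every single experiment succeeds or none does. Sontag proves the existence of generic universal inputs for polynomial systems [11] and bounds the number of separate experiments needed to identify analytic models [12]. To our knowledge, the length of a single trajectory that attains the rank condition has not been determined for general analytic control systems.

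**Primary contributions.** The first three results concern exact data from an analytic plant started at an equilibrium, driven by random inputs with a density.

1. If the analytic dictionary contains the state and the input, almost surely any $r$ samples span everything that all trajectories from rest span (Theorem 1). For other analytic dictionaries, the first $n$ samples are discarded. This decides the zero–one alternative in our setting and yields a nonlinear Hankel-matrix parameterization of trajectories.
2. With one more sample, the dictionary assumption becomes an almost surely correct test on the reachable set. For a countable library, $n+s+1$ samples validate any $s$-term formula (Theorem 3).
3. For analytic models with $p$ nonlinear parameters, the worst-case length of this test is exactly $(n+1)(p+1)$ (Theorem 4).
4. Near an equilibrium with controllable linearization, a generic small input of length $N+n(n+1)(n+m+1)$ works uniformly over compact sets of linearizations, bounded quadratic remainders, small initial states and small noise (Theorem 2). Here the dictionary contains the state and the input and has independent entries.

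The main step is an exact formula for the initial monomial of every maximal minor of the data matrix. Passing to a basis with distinct initial monomials is familiar from Wronskians [13]. We choose an order in which time shifts satisfy a strict exchange inequality, which rules out cancellation.

**Organization.** Section 2 defines the systems and experiments. Section 3 proves the fundamental lemma. Section 4 gives deterministic and probabilistic guarantees for models built from data. Section 5 treats the two case studies of [1], and Section 6 concludes.

## 2 General Nonlinear Framework

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $M^\dagger$ for the pseudoinverse. Analytic means real-analytic. We repeatedly use two facts about an analytic function on $\mathbb R^k$ that is not identically zero: its Taylor series at each point is nonzero, and its zero set has Lebesgue measure zero.

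### 2.2 Discrete-Time Analytic Systems

**Definition 1 (dt-AS).** A discrete-time analytic system is
$$x_{t+1}=F(x_t,u_t),$$
where $n,m\ge1$, the map $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is analytic, and $F(0,0)=0$. It *starts at rest* if $x_0=0$.

As in [1], let $\zeta=(x,u)$. From rest, $\zeta_t$ is an analytic function of $(u_0,\dots,u_t)$. A zero first input only delays the trajectory:
$$\zeta_{t+1}(0,u_0,\dots,u_t)=\zeta_t(u_0,\dots,u_t).\tag{1}$$
Let $\mathcal R_t$ be the set of all values of $x_t$. By (1), these sets increase with $t$. Put $\mathcal R=\bigcup_t\mathcal R_t$, and call $\mathcal Z=\mathcal R\times\mathbb R^m$ the set of *reachable pairs*.

**Definition 2 (Dictionary and Reachable Rank).** A dictionary is an analytic map $f:\mathbb R^{n+m}\to\mathbb R^N$. It is *immersive* if its Jacobian is everywhere injective. Its *reachable span* and *reachable rank* are
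$$\mathcal V=\operatorname{span}f(\mathcal Z),\qquad r=\dim\mathcal V.$$

We say that $f$ *contains $\zeta$* if its entries include those of $x$ and $u$, as in [1]. Such a dictionary is immersive. We do not assume $F=Af$ unless stated. If the entries of $f$ are linearly independent and $\mathcal R$ has an interior point, then $r=N$. A controllable linearization guarantees such a point.

**Remark 1 (Scope).** Any equilibrium can be translated to the origin, and translation preserves immersivity. Definition 1 also covers exact zero-order-hold discretizations of forward complete analytic differential equations with an equilibrium.

### 2.3 Single-Trajectory Experiments

The data matrices are
$$M_T=[\,f(\zeta_0)\ \cdots\ f(\zeta_{T-1})\,],\qquad X_T^+=[\,x_1\ \cdots\ x_T\,].$$
The matrix $M_T$ is the one required to have full row rank in [1], whose virtual input is $\vartheta_t=u_{t+1}$.

**Definition 3 (Dithered Experiment).** An experiment is *dithered* if its inputs are random and $(u_0,\dots,u_t)$ has a density for every $t$.

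**Remark 2 (Safety During the Experiment).** It suffices that each input have a conditional density given the past. One may therefore add arbitrarily small dither to any feedback law, or sample uniformly from any bounded set of safe inputs of positive measure.

A growth bound can replace a safety controller. Suppose $|F(x,u)|\le\Lambda(|x|+|u|)$ for $|x|,|u|\le b$, with $\Lambda\ge1$. By induction, inputs bounded by $b(2\Lambda)^{-T}$ keep $|x_t|\le b$ up to time $T$.

> **Problem 1.** For an unknown dt-AS, find the number of samples of one trajectory needed to span $\mathcal V$. Decide from the same trajectory whether the dictionary contains the dynamics, and find inputs that serve a whole class of plants despite noise.

## 3 Richness of a Single Trajectory

We first show that the reachable set saturates within $n$ steps. This is an analytic form of a classical dimension argument for polynomial systems [14]. Let $\rho_t$ be the largest rank of the Jacobian of $x_t$ with respect to $(u_0,\dots,u_{t-1})$, with $\rho_0=0$.

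**Lemma 1 (Saturation).** There is $\nu\le n$ such that $\rho_t\ge t$ for $t\le\nu$ and $\rho_t=\rho_\nu$ for $t\ge\nu$. Every analytic function on $\mathbb R^n$ that vanishes on $\mathcal R_\nu$ vanishes on $\mathcal R$.

*Proof.* By (1), $\rho_t$ is nondecreasing. It is at most $n$, so the first $\nu$ with $\rho_{\nu+1}=\rho_\nu$ satisfies $\nu\le n$, and $\rho_t\ge t$ for $t\le\nu$.

Choose $\bar{\mathbf u}$ at which $x_\nu$ has rank $\rho_\nu$. Near $(0,\bar{\mathbf u})$, the map $x_{\nu+1}$ has constant rank $\rho_\nu$, so its local image is a manifold of that dimension. The map $x_\nu=x_{\nu+1}(0,\cdot)$ is a submersion into this manifold at $\bar{\mathbf u}$ and has a local right inverse. Hence $x_{\nu+1}=x_\nu\circ\varphi$ on a nonempty open set $O$, for some analytic $\varphi$. Appending $k\ge0$ inputs gives
$$x_{\nu+k+1}(\mathbf w,\mathbf v)=x_{\nu+k}(\varphi(\mathbf w),\mathbf v),\qquad \mathbf w\in O,\ \mathbf v\in\mathbb R^{mk}.$$
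An analytic map attains its largest rank on a dense set, so $\rho_{\nu+k+1}\le\rho_{\nu+k}$. Moreover, if $h\circ x_{\nu+k}\equiv0$, then $h\circ x_{\nu+k+1}$ vanishes on an open set and hence identically. Induction on $k$ completes the proof. ∎

Next we order the monomials in the inputs. An *exponent* is a finitely supported family $\alpha=(\alpha_{t,i})$ of nonnegative integers, indexed by time $t\in\mathbb Z$ and input channel $i\in\{1,\dots,m\}$. List the indices by increasing time and then by channel. Write
$$\alpha\prec\beta\quad\text{if the first nonzero entry of }\beta-\alpha\text{ is positive.}$$
Let $S$ shift exponents one time step later. The order $\prec$ is total and is preserved by addition and by $S$. On finitely many variables it is a well-order.

For a nonzero analytic function $\phi$ of finitely many inputs, let $\operatorname{in}\phi$ be the least exponent in its Taylor series at the origin. Then $\operatorname{in}(\phi\psi)=\operatorname{in}\phi+\operatorname{in}\psi$. We need two further properties.

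*Truncation.* An exponent supported at times $\ge s$ precedes every exponent that is not. Consequently, setting the inputs before time $s$ to zero annihilates $\phi$ if $\operatorname{in}\phi$ involves one of them. Otherwise it leaves $\operatorname{in}\phi$ unchanged.

*Exchange.* If $\alpha\prec\beta$ and $s<t$, then
$$S^s\alpha+S^t\beta\ \prec\ S^s\beta+S^t\alpha.\tag{2}$$
Indeed, with $\gamma=\beta-\alpha$, the right side minus the left is $S^s\gamma-S^t\gamma$. The second term starts strictly later, so the first nonzero entry is that of $S^s\gamma$, which is positive.

The *depth* of an exponent supported at nonpositive times is the least $\ell\ge0$ such that it is supported in $[-\ell,0]$.

**Lemma 2 (Time-Invariant Echelon Basis).** There are linear combinations $g_1,\dots,g_r$ of the entries of $f$, and exponents $\alpha_1\prec\dots\prec\alpha_r$ of depths $\ell_j\le n$, such that
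$$g_j(\zeta_t)\equiv0\ \text{ if }0\le t<\ell_j,\qquad \operatorname{in}g_j(\zeta_t)=S^t\alpha_j\ \text{ if }t\ge\ell_j.\tag{3}$$
If $f$ is immersive, then also $\ell_j\le j-1$.

*Proof.* The functions $c^\top f(\zeta_t)$, $c\in\mathbb R^N$, form a space of dimension
$$r_t=\dim\operatorname{span}f(\mathcal R_t\times\mathbb R^m).$$
Lemma 1, applied to $x\mapsto c^\top f(x,u)$ for each $u$, gives $r_t=r$ for $t\ge\nu$.

Consider this space at $t=n$. Choose an element containing the least exponent that occurs in any element. Pass to the hyperplane where that coefficient vanishes, and repeat. This produces a basis $g_1(\zeta_n),\dots,g_r(\zeta_n)$ with strictly increasing initial exponents. Write these as $S^n\alpha_j$.

For $t\ge n$, setting the first $t-n$ inputs to zero turns $g_j(\zeta_t)$ into a shift of the nonzero function $g_j(\zeta_n)$, by (1). For $t<n$, setting the first $n-t$ inputs to zero turns $g_j(\zeta_n)$ into a shift of $g_j(\zeta_t)$. The exponent $S^n\alpha_j$ involves one of those $n-t$ inputs exactly when $\ell_j>t$. In both cases, truncation gives (3).

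Every $c^\top f$ agrees with a combination of the $g_j$ on $\mathcal R_n\times\mathbb R^m$, hence on $\mathcal Z$. Thus (3) gives $r_t=\#\{j:\ell_j\le t\}$. Truncation also gives $\ell_1\le\dots\le\ell_r$.

If $f$ is immersive, the map $f\circ\zeta_t$ has rank $\rho_t+m$ somewhere and takes values in a space of dimension $r_t$. So $r_t\ge t+1$ for $t\le\nu$, while $r_t=r$ afterwards. Hence $r_{j-1}\ge j$ for $j\le r$, which means $\ell_j\le j-1$. ∎

We can now prove the main result.

**Theorem 1 (Nonlinear Fundamental Lemma).** Consider a dt-AS started at rest and a dictionary $f$ of reachable rank $r$. Let $t_\ast=0$ if $f$ is immersive, and $t_\ast=n$ otherwise. For all times $t_\ast\le t_1<\dots<t_r$, the determinant $\Delta=\det[g_i(\zeta_{t_j})]_{i,j=1}^r$ is not identically zero, and
$$\operatorname{in}\Delta=\sum_{j=1}^rS^{t_j}\alpha_j.\tag{4}$$
In a dithered experiment, almost surely **every** choice of $r$ columns $f(\zeta_t)$ at distinct times $t\ge t_\ast$ is a basis of $\mathcal V$. In particular, for immersive $f$, almost surely
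$$\operatorname{rank}M_T=\min\{T,r\}\qquad\text{for all }T.\tag{5}$$

*Proof.* Expand $\Delta$ as a sum over permutations $\pi$. By (3), the term of $\pi$ is either zero or has initial exponent
$$w(\pi)=\sum_jS^{t_j}\alpha_{\pi(j)}.$$
We have $t_j\ge\ell_j$, because $t_j\ge j-1$ in the immersive case and $t_j\ge n$ otherwise. So the term of the identity is nonzero.

Any other $\pi$ has indices $i<j$ with $\pi(i)>\pi(j)$. By (2), exchanging these two values strictly lowers $w$. The identity is therefore the unique minimizer of $w$. Its initial monomial occurs in no other term, which proves (4).

The zero set of $\Delta$ is thus null, and there are countably many choices of times. Almost surely all these determinants are nonzero. The corresponding columns are then independent and lie in the $r$-dimensional space $\mathcal V$. ∎

The rank in (5) is the largest possible for $T$ reachable pairs, even if they come from separate experiments designed with knowledge of $F$. It also gives a stopping rule: almost surely, once the rank fails to increase, no further experiment from rest can increase it.

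**Remark 3 (On the Hypotheses).** Each hypothesis is needed. Let $K$ be any positive integer.

- *Analyticity.* Take $x^+=x+u$ with $|u|\le1$ and $f=(x,u,\psi(x))$, where $\psi$ is smooth and vanishes exactly on $[-K,K]$. Then $r=3$, but the third row of the data vanishes up to time $K$.
- *Rest.* Take $x^+=2x+q(x)u$ with $q(x)=\prod_{k=0}^K(x-2^k)$, and $f=(x,u,q(x)u)$. Again $r=3$, but from $x_0=1$ the third row vanishes up to time $K$ for every input.
- *The delay $t_\ast=n$.* For a scalar-input shift register of length $n$, the dictionary consisting of the last state vanishes before time $n$.

Adding integrators, as in [1], gives the Hankel form of the lemma. For a sequence $\bar\zeta_0,\dots,\bar\zeta_{L-1}$, define its *lift* as the stacked vector $(f(\bar\zeta_0),\dots,f(\bar\zeta_{L-1}))$. Let $\mathcal V_L$ be the span of the lifts of all length-$L$ trajectories starting in $\mathcal R$, and let $r_L=\dim\mathcal V_L$.

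**Corollary 1 (Parameterization of Trajectories).** Suppose that $f$ contains $\zeta$ and $F=Af$. Then $r_L\le LN-(L-1)n$. In a dithered experiment from rest, almost surely the lifts of any $r_L$ distinct windows of length $L$ form a basis of $\mathcal V_L$. A sequence with $\bar x_0\in\mathcal R$ is then a trajectory if and only if its lift is a linear combination of these columns.

*Proof.* Add $L-1$ integrators, with state $(x_t,u_t,\dots,u_{t+L-2})$ and input $\vartheta_t=u_{t+L-1}$. This is a dt-AS with reachable set $\mathcal R\times\mathbb R^{m(L-1)}$. The lift is an immersive dictionary for it, with reachable span $\mathcal V_L$. By Theorem 1, each relevant determinant is nonzero for some input with $u_0=\dots=u_{L-2}=0$. It is therefore nonzero for almost every input.

Every vector of $\mathcal V_L$ satisfies $(L-1)n$ independent linear equations: the state part of each block after the first equals $A$ times the preceding block. For a lift, these are the system equations. This proves the bound and the equivalence. ∎

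For a controllable linear system with $f=\zeta$, we have $r_L=n+mL$, which recovers the optimal length in [6].

Randomness can be replaced by one explicit signal generator.

**Corollary 2 (Explicit Input).** Fix $a>0$ and a transcendental $\lambda\in(0,1)$. For $s\in(0,1)$, let
$$u_{t,i}=a\,s^{\lambda^{mt+i}},\qquad\text{so that}\qquad u_i^+=a\,(u_i/a)^{\lambda^m}.$$
For every dt-AS started at rest and every dictionary, the basis property in Theorem 1 holds for all but countably many $s$. On any fixed finite horizon, it holds for all sufficiently small $s$.

*Proof.* The powers of $\lambda$ are positive and rationally independent. Distinct monomials of $\Delta$ therefore become distinct powers of $s$, with finitely many exponents below any bound. By Taylor's theorem, $\Delta\sim cs^\kappa$ as $s\to0$, for some $\kappa\ge0$ and $c\ne0$. Since $\Delta$ is analytic in $s\in(0,1)$, its zeros there are isolated. ∎

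If $r=N$, each $\Delta$ is also a nonzero analytic function of $(x_0,u_0,u_1,\dots)$. The basis property then holds from almost every initial state, by Fubini's theorem. For a prescribed initial state, the classical Casoratian argument [15] handles consecutive samples.

**Proposition 1 (Other Initial States).** Let $F$ be analytic, with or without an equilibrium, and let $f$ have linearly independent entries. Suppose the set reachable from $x_0$ in exactly $k$ steps has an interior point. In a dithered experiment from $x_0$, the columns at times $k,\dots,k+N-1$ are almost surely independent.

*Proof.* By Sard's theorem and analyticity, the reachability hypothesis holds at every state outside the zero set $E$ of a nonzero analytic function. The image of $F$ has an interior point. Hence substituting $F(x,u)$ for $x$ never annihilates a nonzero analytic function.

Regard the initial state $x$ as a variable. Let $q$ be the largest number such that the first $q$ columns are independent for some $x$ and some input. Almost everywhere, any $q$ consecutive columns are independent and any $q+1$ are dependent. Therefore
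$$f(\zeta_0)\wedge\dots\wedge f(\zeta_{q-1})\wedge f(\zeta_t)\equiv0\qquad\text{for all }t.$$
Fix $(x,u_0,\dots,u_{q-1})$ so that the first $q$ columns are independent and $x_q\notin E$. Their span contains the values of $f$ on an open set, so $q=N$. The determinant of the first $N$ columns is thus a nonzero analytic function of $x$ and the inputs. It cannot vanish identically on the open set of states reached from $x_0$ at time $k$. ∎

**Remark 4 (Nonconsecutive Samples).** The hypothesis of Proposition 1 does not give the conclusion of Theorem 1 for arbitrary sample times. Take $c_1,c_2,c_3\in\mathbb R^3$, inputs $a,b$, and
$$(c_1,c_2,c_3)^+=(c_2,\ c_3,\ ac_1+bc_2),\qquad f=c_1.$$
Three steps can rescale any column or add to it a multiple of the cyclically next one. These operations generate $GL_3(\mathbb R)$. By Baire's theorem, Proposition 1 therefore applies at every invertible initial state. Yet the samples at times $t$, $t+1$ and $t+3$ are always dependent.

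## 4 Correctness Guarantees for Data-Based Models

### 4.1 Deterministic correctness guarantee

In Theorem 1, the exceptional inputs depend on the plant. We now use (4) to obtain one input for a whole class of plants, together with a noise margin.

Let $f$ contain $\zeta$ and have linearly independent entries. Choose a basis of their span adapted to the order of vanishing at the origin. This gives an invertible matrix $Q$ with
$$(Qf)_i(\zeta)=h_i(\zeta)+O(|\zeta|^{d_i+1}),\qquad d_1\le\dots\le d_N,\tag{6}$$
where the $h_i$ are linearly independent homogeneous polynomials of degrees $d_i$. Those of degree one can be taken to be the entries of $\zeta$. Thus $h=(h_1,\dots,h_N)$ is immersive.

Let $\Theta$ be a semialgebraic set of dimension $p$ consisting of triples $(J,B,\xi)$, where $(J,B)$ is a controllable pair and $\xi\in\mathbb R^n$. The set of all such triples has $p=n(n+m+1)$. Given an input shape $\mathbf v=(v_0,\dots,v_{T-1})$, consider the experiment
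$$x_0=\epsilon\xi,\quad u_t=\epsilon v_t,\quad x_{t+1}=F(x_t,u_t)+w_t,\quad y_t=x_t+e_t,\qquad |w_t|,|e_t|\le\delta.\tag{7}$$
The measured data are $\widetilde M=[f(y_t,u_t)]_{t<T}$ and $Y^+=[\,y_1\ \cdots\ y_T\,]$.

**Theorem 2 (One Input for a Class of Plants).** Let $f$ and $\Theta$ be as above, and let
$$T\ge N+(n+1)p.$$
Every $\mathbf v\in\mathbb R^{mT}$ outside a semialgebraic null set has the following property. For each compact $\mathcal K\subset\Theta$ and each $\Lambda>0$, there are $c,C>0$ such that the conclusions below hold whenever $0<\epsilon\le c$, $\delta\le c\epsilon$, $(J,B,\xi)\in\mathcal K$, and $F$ is any map satisfying
$$|F(x,u)-Jx-Bu|\le\Lambda|\zeta|^2\quad\text{for }|\zeta|\le1.$$

1. All states and inputs in (7) have norm at most $C\epsilon$.
2. $c\,\epsilon^{d_i}\le\sigma_i(\widetilde M)\le C\epsilon^{d_i}$ for $i=1,\dots,N$.
3. If $F=Af$ with $\|A\|\le\Lambda$, then $\|Y^+\widetilde M^\dagger-A\|\le C\delta\epsilon^{-d_N}$.

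*Proof.* For $\theta=(J,B,\xi)$, set $\xi_0=\xi$ and $\xi_{t+1}=J\xi_t+Bv_t$. Define
$$H(\theta,\mathbf v)=[h(\xi_t,v_t)]_{t<T}.$$
We first bound, for fixed $\theta$, the dimension of the set where $H$ loses rank.

If $\xi=0$, each maximal minor of $H$ is homogeneous in $\mathbf v$ of degree $\sum_id_i$. Theorem 1 applies to the linear plant and the dictionary $h$, with $r=N$. So the minor at times $t_1<\dots<t_N$ has least exponent (4). For general $\xi$, this homogeneous polynomial is the top-degree part of the minor.

Order monomials first by degree, and break ties by declaring the $\prec$-smaller one larger. This is a graded reverse lexicographic order. In it, the leading monomial of the minor has exponent (4). By Lemma 2, that monomial involves only inputs at times in $\bigcup_j[t_j-n,t_j]$.

Take any set of at most $p$ scalar input variables. There are at most $(n+1)p$ times $t$ for which $[t-n,t]$ contains the time of one of them. At least $N$ other times remain, so some minor has a leading monomial free of these variables. Hence no coordinate subspace of codimension at most $p$ lies in the common zero set of the leading monomials.

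For a graded order, the dimension of a complex affine variety equals the largest dimension of a coordinate subspace on which the leading-term ideal of its defining ideal vanishes [16, Ch. 9, §3]. The real points have no larger dimension. Therefore
$$\dim\{\mathbf v:\operatorname{rank}H(\theta,\mathbf v)<N\}\le mT-p-1.$$
The semialgebraic set of rank-deficient pairs $(\theta,\mathbf v)$ then has dimension at most $mT-1$, and so does its projection to $\mathbb R^{mT}$ [17].

Fix $\mathbf v$ outside this projection. By compactness, the $N$ singular values of $H(\theta,\mathbf v)$ are bounded above and away from zero on $\mathcal K$. For small $c$, induction on $t\le T$ gives, uniformly,
$$x_t/\epsilon=\xi_t+O(\epsilon+\delta/\epsilon).$$
This proves claim 1, and the same estimate holds for $y_t/\epsilon$. With $D=\operatorname{diag}(\epsilon^{d_i})$, (6) yields
$$D^{-1}Q\widetilde M=H(\theta,\mathbf v)+O(\epsilon+\delta/\epsilon).$$
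After decreasing $c$, the matrix $Q\widetilde M\widetilde M^\top Q^\top$ lies between two fixed positive multiples of $D^2$. This proves claim 2.

Finally, $f$ is locally Lipschitz, so $Y^+=A\widetilde M+O(\delta)$. Multiplying by $\widetilde M^\dagger$ proves claim 3. ∎

**Remark 5 (Optimality).** The exponents cannot be improved by resets or by free placement of the samples. By (6), any $T$ points of norm $O(\epsilon)$ give $\sigma_i=O(\sqrt T\,\epsilon^{d_i})$.

Longer experiments do not improve the order in claim 3 either. Adding $\kappa\,(Qf)_N$ to one component of $F$ changes it by $O(\kappa\epsilon^{d_N})$ at such points. For $\kappa$ a small multiple of $\delta\epsilon^{-d_N}$, an admissible disturbance hides the change forever.

Some excess over $N$ samples is necessary when all plants must be served. For $f=\zeta$, persistency of excitation already requires $N+nm$ samples [5]. We do not claim that the excess $(n+1)p$ is minimal.

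### 4.2 Probabilistic correctness guarantee

We return to exact data and drop the assumption that the dictionary is correct.

**Theorem 3 (Testing the Dictionary).** Consider any dt-AS and a dithered experiment from rest. Fix an immersive dictionary $f$ and a countable library of analytic functions on $\mathbb R^{n+m}$. Almost surely, the following statements hold.

1. The first $T$ with $\operatorname{rank}M_T<T$ is $T=r+1\le N+1$. At that time, for every matrix $\hat A$,
$$X_T^+=\hat AM_T\quad\Longleftrightarrow\quad F=\hat Af\ \text{ on }\mathcal Z.$$
2. For every $s$ and $i$, any linear combination of $s$ library functions that agrees with $F_i$ at $s+1$ samples with distinct times $t\ge n$ agrees with $F_i$ on $\mathcal Z$.

*Proof.* The stopping time follows from (5). Apply Theorem 1 also to the immersive dictionary $(f,F)$, of reachable rank $r'$. If $X_T^+=\hat AM_T$, its first $r+1$ columns have rank $r$. Thus $\min\{r+1,r'\}=r$, so $r'=r$ and these columns span its reachable span. The matrix $[\,\hat A\ \ {-I}\,]$ annihilates them, and hence annihilates $(f,F)(\zeta)$ for every $\zeta\in\mathcal Z$. The converse is immediate.

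For claim 2, fix library functions $\psi_1,\dots,\psi_s$. The dictionary $(\psi_1,\dots,\psi_s,F_i)$ has reachable rank at most $s+1$. By Theorem 1, any $s+1$ of its columns at times $t\ge n$ span its reachable span. A linear relation on those columns therefore holds on $\mathcal Z$. There are only countably many such dictionaries. ∎

The last sample in claim 1 is needed: for $T\le r$, the columns of $M_T$ are independent, so some $\hat A$ fits any data. Claim 2 also tolerates gross errors. If at most $k$ recorded transitions are corrupted, any $s$-term formula that fits $s+k+1$ recorded transitions with $t\ge n$ is exact on $\mathcal Z$.

**Corollary 3 (Safety Guarantee Without a Dictionary Assumption).** In the setting of Theorem 3(1), the following holds almost surely. If $\hat A$ fits the data and the reachable set of the model $x^+=\hat Af(x,u)$ has an interior point, then $F=\hat Af$ everywhere. A controller and barrier certificate, over a finite or infinite horizon, are then valid for the plant if and only if they are valid for the model.

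*Proof.* The two maps agree on $\mathcal Z$, so by induction they have the same trajectories from rest. Hence $\mathcal Z$ has an interior point, and the two analytic maps coincide. ∎

Both conditions in Corollary 3 concern only the data and the fitted model. We next show that linear parameterization is essential for such short tests.

**Theorem 4 (Nonlinear Parameters).** Consider a dt-AS and a dithered experiment from rest. Let $G:\Omega\times\mathbb R^{n+m}\to\mathbb R^n$ be analytic, with $\Omega\subset\mathbb R^p$ open, and let
$$T=(n+1)(p+1).$$
Almost surely, every $\theta$ with $G(\theta,\zeta_t)=x_{t+1}$ for all $t<T$ satisfies $G(\theta,\cdot)=F$ on $\mathcal Z$. For every $n$ and $p$, there are polynomial $F$ and $G$ with $m=1$ for which this conclusion fails, for every input, if only the first $T-1$ samples are used.

*Proof.* The upper bound adapts the dimension count of [12]. We first show that, for each $s$ and almost every prefix $\mathbf w=(u_0,\dots,u_{s-1})$:

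(∗) Any analytic function vanishing on all states reachable from $x_s$ in exactly $n$ steps vanishes on $\mathcal R$.

For $\mathbf w=0$, the map $x_{s+n}(\mathbf w,\cdot)$ has rank $\rho_n$ at some $\mathbf v$. By analyticity, the same holds at $\mathbf v$ for almost every $\mathbf w$. Since $\rho_{s+n}=\rho_n$, the constant rank theorem shows that this map covers the local image of $x_{s+n}$ near $(\mathbf w,\mathbf v)$. A function as in (∗), composed with $x_{s+n}$, thus vanishes on an open set and hence identically. Lemma 1 now gives (∗).

Fix a component $g$ of $G-F$. Split the inputs into blocks $b_0,\dots,b_p$ of $n+1$ steps each, and put
$$\phi_k(\theta,b_0,\dots,b_k)=g(\theta,\zeta_{k(n+1)+n}).$$
Take an input satisfying (∗) at the start of every block. Suppose that $\theta$ fits the data but $g(\theta,\cdot)$ does not vanish on $\mathcal Z$. Then each $\phi_k$, as a function of $b_k$ alone, is not identically zero and vanishes at the applied block. So some derivative $\partial_{b_k}^{\beta_k}\phi_k$, possibly of order zero, vanishes there while its gradient in $b_k$ does not.

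For fixed $(\beta_0,\dots,\beta_p)$, these $p+1$ equations have a block-triangular Jacobian of full rank. They define a manifold of dimension $p+mT-(p+1)=mT-1$ in $\Omega\times\mathbb R^{mT}$. Its projection to the inputs is null. A countable union over the multi-indices and the components proves the upper bound.

For the lower bound, let $F$ be the shift register of length $n$. The entries $\zeta_t^{(i)}$ of $\zeta_t$ are then $u_{t-n},\dots,u_t$, where $u_t=0$ for $t<0$. Obtain $G$ by adding to the first component of $F$ the polynomial
$$g(\theta,\zeta)=\prod_{k=0}^{p}\prod_{i=1}^{n+1}(\zeta^{(i)}-\theta_k),\qquad\theta_0:=0.$$
For any input, choose $\theta_k=u_{k(n+1)-1}$ for $k=1,\dots,p$. The $k$th inner product vanishes at the nonnegative times from $k(n+1)-1$ to $k(n+1)+n-1$. Together these cover $0,\dots,T-2$. Yet $g(\theta,\cdot)$ is not identically zero on $\mathcal Z=\mathbb R^{n+1}$. ∎

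## 5 Case Studies

We verify the hypotheses by hand for the two systems of [1], whose sampling time is $\tau>0$. No simulations are involved.

**First Case Study.** The plant is
$$x_1^+=x_1+\tau(x_2+\sin u),\qquad x_2^+=x_2+\tau\big(-x_1+x_2-\ln(1+x_1^2)+u\big).$$
The origin is an equilibrium, and its linearization satisfies $\det[B,\ JB]=-\tau^3\ne0$. The dictionary consists of $\sin u$ and the functions $s$, $\ln(1+s^2)$ and $\cos s$ for $s\in\{x_1,x_2,u\}$. Put
$$k(s)=\cos s+\tfrac12\ln(1+s^2)=1-\tfrac5{24}s^4+O(s^6).$$
A basis as in (6) consists of $k(u)$, the three coordinates, the three logarithms, $\sin u-u$, $k(x_1)-k(u)$ and $k(x_2)-k(u)$. Its orders are
$$(0,1,1,1,2,2,2,3,4,4).$$

Thus $r=N=10$. In a dithered experiment from rest, any ten exact samples almost surely satisfy the rank condition. Eleven samples, the number collected in [1], also test the dictionary. Theorem 2 provides an input shape of length $34$ that serves all controllable linearizations, with smallest singular value of order $\epsilon^4$.

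**Second Case Study.** This plant has ten states and five inputs. It consists of five blocks of the form
$$a^+=a+\tau(b+\chi(u)),\qquad b^+=b+\tau(-a+b+\varphi(a)+u).$$
Here $\chi$ is a sine or cosine, and $\varphi$ is analytic, even and nonconstant, with $|\varphi(0)|\le1$.

The equation $u-\chi(u)=-\varphi(0)$ has a solution in $[-2,2]$, which gives the equilibrium $a=0$, $b=-\chi(u)$. At this point,
$$\det[B,\ JB]=\tau^3\big(\chi'(u)(1-\chi'(u))-1\big)\le-\tfrac34\tau^3.$$
The fifteen coordinates and ten nonlinear terms are linearly independent, because each nonlinear term is a nonaffine function of a different coordinate. Hence $r=N=25$.

Twenty-five exact dithered samples almost surely satisfy the rank condition, from this equilibrium or from almost every initial state. The study in [1] collects one hundred. Additional samples may still improve numerical conditioning.

## 6 Conclusion and Discussion

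For an analytic plant started at rest and an analytic dictionary containing the state and the input, one dithered trajectory gains rank as fast as freely chosen reachable samples. Any $r$ of its exact samples span the reachable span, and one more tests the dictionary on the reachable set. Of the two standing assumptions in single-trajectory design, the first thus becomes a theorem whenever full rank is attainable from rest, and the second becomes a finite test.

The results have three limits. The probability-one statements use exact data and hold for each plant fixed before the inputs are drawn. The noise-tolerant theorem is local, needs a controllable linearization, and has constants that we have not estimated. Finally, we settle what the data determine, while the search for a barrier certificate remains a separate computation. Two open directions are the minimal excess length in Theorem 2 and explicit conditioning bounds at large amplitudes.
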